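\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fm}{\mathscr{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opn}[1]{\|#1\|_{\mathcal{L}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The gain of harmonic principal components]{A note on the gain of harmonic over ordinary principal components for time series on function spaces}
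\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much harmonic principal component analysis of a weakly stationary Hilbert-valued time series can gain over ordinary principal component analysis. Let $R$ be the sum over all lags of the squared maximal autocorrelations. If $R$ is finite, then $p$ harmonic components leave at least half the error of $\lceil pR\rceil$ ordinary ones. This factor in dimension is attained, up to an absolute constant, under every non-increasing, square summable bound $\rho(h)\le1$ on the autocorrelations for which $h\rho(h)$ is non-decreasing. Under every non-increasing bound that is not square summable, one harmonic component can have error zero, whatever the lag zero covariance operator. The example is a causal moving average of a single scalar white noise. As an application, autocovariances $\Cov_h\sim Bh^{2d-1}$, with $0<d<1/2$ and $B$ of infinite rank, are compatible with an exact representation by finitely many harmonic components if and only if $d\ge1/4$.

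\smallskip\noindent
{\itshape Keywords:} Functional data analysis, spectral analysis, dimension reduction, long memory.

\smallskip\noindent
{\itshape 2020 Mathematics Subject Classification.} Primary: 60G10; Secondary: 62M15, 62H25, 42A05.
\end{abstract}

\maketitle

\section{Introduction}

Most statistical procedures for functional data begin by replacing each curve with a few scalar scores. For independent curves in a Hilbert space $H$, the best linear choice is given by the Karhunen--Lo\`eve expansion. If $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of the covariance operator, then $q$ scores leave the mean squared error $s_q=\sum_{j>q}\lambda_j$. For a functional time series, a curve may also be reconstructed from the scores of its neighbours in time, and the error can be smaller.

The optimal way of doing so is to carry out a principal component analysis at each frequency. This idea of \citet{Bri81} was brought to function spaces by \citet{PT13} and \citet{HKH15}, for processes with summable autocovariance operators $\Cov_h$. By means of a functional Herglotz theorem, \citet{vDE20} dropped the summability and allowed finitely many jumps in the spectral measure. One of their motivating cases is that of long memory,
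\begin{equation}\label{eq:lmintro}
\Cov_h\sim Bh^{2d-1},\qquad 0<d<\tfrac12,
\end{equation}
which they illustrate with fractionally integrated noise. \citet{DR21} removed the remaining assumptions on the spectral measure. The error $\Err_p$ left by $p$ harmonic components is thus defined for every weakly stationary process, and it satisfies $\Err_p\le s_p$, with equality for white noise.

These optimality results do not say how small $\Err_p$ can be. Large gains appear in the simulations of \citet{HKH15} and, for factor models with long memory, in those of \citet{WH26}. It is also known that one scalar noise can generate infinitely many linearly independent coordinates. \citet{FHLZ15} consider first order autoregressions with distinct coefficients and a common innovation. In that example, however, the dependence is as strong as it can be: for every $h$, some linear combination of the coordinates at time $h$ equals a linear combination of the coordinates at time $0$. We are not aware of earlier work that determines how much dependence a given gain requires.

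In this note we show that the relevant quantity is $R=\sum_{h\in\Z}\rho_X(h)^2$, where $\rho_X(h)$ is the largest correlation between linear functionals of $X_h$ and of $X_0$. If $R<\infty$, then
\[
\Err_p\ge\tfrac12\,s_{\lceil pR\rceil}.
\]
In particular, harmonic components cannot improve a polynomial rate of approximation. The proof is short, and most of our work goes into two converses. First, the factor $R$ is attained up to an absolute constant under any prescribed square summable bound $\rho\le1$ on $\rho_X$ such that $\rho(h)$ is non-increasing and $h\rho(h)$ is non-decreasing. Second, under any non-increasing bound that is not square summable, $\Err_1$ can vanish for arbitrary $\Cov_0$. In fact, a causal filter of one scalar noise can reproduce, to within such a bound, the autocovariances of any sum of uncorrelated finite moving averages. The model \eqref{eq:lmintro} with $B$ of infinite rank then splits at $d=1/4$. Below this value $\Err_p$ is always positive, and from this value on one component may suffice.

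Several ideas come from elsewhere. The lower bound compares a trace with a Hilbert--Schmidt norm, as in the bound of \citet{Wel74} for families of sequences. The first converse uses linear congruences to assign delays to frequency bands, in the manner of \citet{Tit81}. The closest precedent for the second is the theorem of Ivashev-Musatov on singular measures whose Fourier coefficients lie below a regular majorant that is not square summable; see \citet{Kor77} and, for recent work, \citet{Lim26}. If uncorrelated coordinates are given mutually singular translates of such a measure, one already obtains $\Err_1=0$. Such a process has no spectral density, and it lies outside the harmonic analysis of \citet{vDE20}. Our examples are causal linear processes, and the majorant need only be monotone. They are built from rapidly oscillating rank one corrections, a scheme that goes back to \citet{Nas54}.

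Section~\ref{sec:not} fixes the notation. Section~\ref{sec:low} contains the lower bound and its attainment, and Section~\ref{sec:one} the construction from a single noise. In Section~\ref{sec:lm} we turn to long memory. Two constructions of scalar filters are carried out in the Appendix.

\section{Notation and preliminaries}\label{sec:not}

\subsection{The function space}

Let $H$ be a separable complex Hilbert space, and put $x\otimes y=\ip{\cdot}{y}x$. The operator, trace and Hilbert--Schmidt norms are written $\opn{\cdot}$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and $S_1(H)^+$ is the cone of non-negative trace class operators. For $\Cov\in S_1(H)^+$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, padded with zeros if necessary, we set
\[
s_q(\Cov)=\sum_{j>q}\lambda_j .
\]

Functions of $\omega\in[-\pi,\pi]$ are also regarded as functions of $z=e^{-\im\omega}$. We abbreviate $\int f=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\omega$ and $\|f\|_{L^2}^2=\int\|f\|^2$. The Fourier coefficient $\hat f(h)=\int e^{\im h\omega}f$ is then the coefficient of $z^h$. A polynomial contains only non-negative powers of $z$, whereas a trigonometric polynomial may contain negative ones. We write $\N=\{1,2,\dots\}$, and $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

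\subsection{Functional time series}

Throughout, $X=\{X_t\colon t\in\Z\}$ is a centred, weakly stationary $H$-valued process with $0<\E\|X_0\|^2<\infty$, and $\Cov_h=\Cov^X_h=\E(X_h\otimes X_0)$. By the functional Herglotz theorem \citep{vDE20}, the $\Cov_h$ are the Fourier coefficients of an $S_1(H)^+$-valued measure $\Fm$. This measure has an $S_1(H)^+$-valued density with respect to every finite measure $\mu$ that dominates $\tr\Fm$ \citep[Theorem~2.2]{DR21}. If $\nu^\omega_1\ge\nu^\omega_2\ge\dots$ are the eigenvalues of the density, the mean squared error of the approximation by $p$ harmonic principal components is
\[
\Err_p(X)=\int_{-\pi}^{\pi}\sum_{j>p}\nu_j^\omega\,d\mu(\omega),
\]
which does not depend on $\mu$. When $d\mu=d\omega/2\pi$ can be taken, we call the density the spectral density and denote it by $\F$. With this normalization, $\Cov_h=\hat\F(h)$.

We shall use two elementary facts. First, if $\F=\F'+\F''$ with non-negative summands and $\F'$ has rank at most $p$ almost everywhere, then
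\begin{equation}\label{eq:split}
\Err_p(X)\le\int\tr\F''.
\end{equation}
To see this, compress $\F$ to the orthogonal complement of the range of $\F'$. Second, let $g$ be a square integrable $H$-valued function, and let $\{\varepsilon_t\}$ be independent standard normal variables. Then the process $\sum_k\hat g(k)\varepsilon_{t-k}$ has spectral density $g\otimes g$, and so its error $\Err_1$ is zero.

\begin{definition}
The \emph{maximal autocorrelation} of $X$ at lag $h$ is
\[
\rho_X(h)=\sup\big\{|\ip{\Cov_hx}{y}|\colon \ip{\Cov_0x}{x}\le1,\ \ip{\Cov_0y}{y}\le1\big\}.
\]
We put $R(X)=\sum_{h\in\Z}\rho_X(h)^2$.
\end{definition}

Thus $\rho_X(h)$ is the first canonical correlation between $X_h$ and $X_0$. It satisfies $\rho_X(0)=1$ and $\rho_X(-h)=\rho_X(h)\le1$. For a sequence $\rho$ on $\N$, we write $\rho_X\le\rho$ if the inequality holds at all lags $h\ge1$.

\section{A lower bound for harmonic principal components}\label{sec:low}

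\subsection{The lower bound}

As in \citet{vDE20}, we allow the number of components to depend on the frequency.

\begin{theorem}[Lower bound]\label{thm:low}
Suppose that $R=R(X)<\infty$. Then $X$ has a spectral density, and every measurable $p\colon[-\pi,\pi]\to\N\cup\{0\}$ with $\bar p=\int p<\infty$ satisfies
\[
\int\sum_{j>p(\omega)}\nu_j^\omega\ \ge\ \tfrac12\,s_{\lceil\bar pR\rceil}(\Cov_0).
\]
In particular, $\Err_p(X)\ge\frac12s_{\lceil pR\rceil}(\Cov_0)$ for all $p\in\N$.
\end{theorem}

\begin{proof}
Write $\Cov_0=\sum_j\lambda_j\phi_j\otimes\phi_j$, where $j$ runs over the indices of the positive eigenvalues. Since $|\tr\Cov_h|\le\rho_X(h)\tr\Cov_0$, the measure $\tr\Fm$ has square summable Fourier coefficients. It is therefore absolutely continuous, and $\F$ exists.

Let $\F'$ consist, at frequency $\omega$, of the first $p(\omega)$ terms in the eigendecomposition of $\F$. Put $x_j=\lambda_j^{-1}\int\ip{\F'\phi_j}{\phi_j}$. As $0\le\F'\le\F$, we have $0\le x_j\le1$, and the error equals
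\[
\int\tr(\F-\F')=\sum_j\lambda_j(1-x_j).
\]
Fix $N$ with $\lambda_N>0$, and let $D=\sum_{j\le N}\lambda_j^{-1/2}\phi_j\otimes\phi_j$. The operator $D\Cov_hD$ has rank at most $N$ and norm at most $\rho_X(h)$. Parseval's identity gives
\[
\int\|D\F D\|_2^2=\sum_{h\in\Z}\|D\Cov_hD\|_2^2\le NR .
\]
The operator $D\F'D$ has rank at most $p(\omega)$ and lies between $0$ and $D\F D$. Hence, with $q=\lceil\bar pR\rceil$,
\[
\sum_{j\le N}x_j=\int\tr(D\F'D)\le\int\sqrt{p(\omega)}\,\|D\F D\|_2\le\sqrt{\bar pRN}\le\frac{q+N}2 .
\]
It follows that $\sum_{j\le N}(1-x_j)\ge\frac12(N-q)_+$. Summation by parts now yields
\[
\sum_j\lambda_j(1-x_j)=\sum_N(\lambda_N-\lambda_{N+1})\sum_{j\le N}(1-x_j)
\ge\frac12\sum_N(\lambda_N-\lambda_{N+1})(N-q)_+ ,
\]
and the last sum equals $s_q(\Cov_0)$.
\end{proof}

\begin{remark}[The constants]
Neither the index $\lceil pR\rceil$ nor the factor $\frac12$ can be improved in general. Divide the circle into $n\ge2$ equal arcs $I_j$. For $0\le t\le1$, consider on $\mathbb C^n$ the diagonal spectral density with entries $1-t+tn1_{I_j}$. Then $\Cov_0$ is the identity, and all diagonal entries of $\Cov_h$ have the same modulus. Therefore
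\[
R=1+t^2(n-1),\qquad \Err_1=(n-1)(1-t).
\]
For $t=1$ we have $R=n$ and $\Err_1=0$, although $s_{R-1}=1$. For $t^2=(n-2)/(n-1)$ we have $R=n-1$ and $s_R=1$, while $\Err_1=n-1-\sqrt{(n-1)(n-2)}$ tends to $\frac12$.
\end{remark}

\begin{remark}[Other reductions]
The bound is not a consequence of time invariance, or of linearity of the scores. Suppose that $Y_1,\dots,Y_T$ are linear combinations, with deterministic coefficients in $H$, of $pT$ arbitrary square integrable scalar random variables. Let $\Pi$ be the orthogonal projection onto the span of these variables, and put
\[
W_{t,j}=\lambda_j^{-1/2}\ip{X_t}{\phi_j},\qquad x_j=\frac1T\sum_{t=1}^T\E|\Pi W_{t,j}|^2 .
\]
The Gram matrix of $\{W_{t,j}\colon t\le T,\,j\le N\}$ has squared Hilbert--Schmidt norm at most $TNR$, so that again $\sum_{j\le N}x_j\le\sqrt{pRN}$. As before,
\[
\frac1T\sum_{t=1}^T\E\|X_t-Y_t\|^2\ge\sum_j\lambda_j(1-x_j)\ge\tfrac12s_{\lceil pR\rceil}(\Cov_0).
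\]
\end{remark}

\subsection{Attainment under a prescribed decay}

Theorem~\ref{thm:low} uses the autocorrelations only through the sum of their squares. One might expect a better bound when that sum is made up of very small correlations at very many lags, as it is under long memory. The next result shows that only the constant could improve. Its proof is given in Appendix~\ref{app:filters}.

\begin{proposition}\label{prop:system}
There is an absolute constant $A\ge1$ with the following property. Let $\rho\colon\N\to(0,1]$ be non-increasing, with $h\rho(h)$ non-decreasing, and let $n\ge2$ satisfy $2An\le\sum_{h\ge1}\rho(h)^2<\infty$. Then there are orthonormal scalar functions $g_0,\dots,g_{n-1}$ in $L^2$, with real Fourier coefficients, such that the matrices
\[
\Gamma_h=\big(\widehat{g_j\overline{g_k}}(h)\big)_{0\le j,k<n}
\]
satisfy $\opn{\Gamma_h}\le\rho(h)$ for all $h\ge1$.
\end{proposition}

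\begin{theorem}[Attainment]\label{thm:att}
There is an absolute constant $c>0$ with the following property. Let $\rho\colon\N\to(0,1]$ be non-increasing, with $h\rho(h)$ non-decreasing, and suppose that $R=1+2\sum_{h\ge1}\rho(h)^2$ is finite. Then for every non-zero $\Cov\in S_1(H)^+$ there is a stationary Gaussian process $X$ with $\Cov_0=\Cov$ and $\rho_X\le\rho$ such that
\[
\tfrac12\,s_{\lceil pR\rceil}(\Cov)\le\Err_p(X)\le s_{p\lceil cR\rceil}(\Cov)\qquad\text{for all }p\in\N .
\]
\end{theorem}

\begin{proof}
Put $c=1/(16A)$ and $n=\lceil cR\rceil$. If $n=1$, take $g_0=1$. Otherwise $R>16$ and $n<2cR$, so that $\sum_{h\ge1}\rho(h)^2\ge R/4\ge2An$, and we take the functions of Proposition~\ref{prop:system}.

Let $\varepsilon_t^{(b)}$, for $t\in\Z$ and $b\ge0$, be independent standard normal variables. With $\Cov=\sum_j\lambda_j\phi_j\otimes\phi_j$, define
\[
W_{t,\,bn+k+1}=\sum_{l\in\Z}\hat g_k(l)\,\varepsilon^{(b)}_{t-l}\quad(0\le k<n),\qquad
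X_t=\sum_j\sqrt{\lambda_j}\,W_{t,j}\,\phi_j .
\]
The lag $h$ covariance matrix of $W$ is block diagonal with all blocks equal to $\Gamma_h$. Hence $\Cov_0=\Cov$ and $\rho_X(h)\le\opn{\Gamma_h}\le\rho(h)$. Each block contributes a term of rank at most one to the spectral density. Applying \eqref{eq:split} with $\F'$ the contribution of the first $p$ blocks, we find $\Err_p(X)\le s_{pn}(\Cov)$. The other inequality follows from Theorem~\ref{thm:low}, as $R(X)\le R$.
\end{proof}

We do not know whether the condition on $h\rho(h)$ can be omitted here. No such condition is needed when the sum of squares diverges, as we show next.

\section{Processes driven by a single white noise}\label{sec:one}

We now construct causal processes with $\Err_1=0$ whose autocovariances are close to those of a given process. The given process may be taken from the following class.

\begin{definition}\label{def:ma}
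A spectral density $\F$ is of \emph{moving average type} if $\F=\sum_{k\ge1}v_k\otimes v_k$ almost everywhere, where the $v_k$ are $H$-valued polynomials with $\sum_k\|v_k\|_{L^2}^2<\infty$.
\end{definition}

These are the densities of sums of uncorrelated finite moving averages. The orders need not be bounded, and the class contains both white noise and fractionally integrated noise.

\begin{lemma}\label{lem:ma}
Let $B\in S_1(H)^+$, and let $w$ be an integrable, lower semicontinuous function from the circle to $(0,\infty]$. Then $wB$ is of moving average type.
\end{lemma}

\begin{proof}
We have $\delta=\min w>0$, and $w$ is the increasing limit of continuous functions $w_n\ge\delta$, $n\ge1$. Choose real-valued trigonometric polynomials $t_n$ within uniform distance $\delta4^{-n-1}$ of $w_n-\delta4^{-n}$, and put $t_0=0$. Then $t_n-t_{n-1}>0$ and $t_n\to w$. By the Fej\'er--Riesz theorem, $t_n-t_{n-1}=|b_n|^2$ for a polynomial $b_n$. If $B=\sum_j\beta_j\psi_j\otimes\psi_j$, the polynomials $\sqrt{\beta_j}\,b_n\psi_j$ are as required.
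\end{proof}

The construction rests on the existence of bounded scalar filters that have small coefficients and yet pass a fixed share of the variance. This is proved in Appendix~\ref{app:flat}.

\begin{lemma}\label{lem:flat}
There is an absolute constant $c_0>0$ such that, for every non-increasing $\sigma\colon\N\to(0,\infty)$ with $\sum_j\sigma(j)^2=\infty$, there is a polynomial $u$ with real coefficients satisfying
\[
\hat u(0)=0,\qquad |\hat u(j)|\le\sigma(j)\quad(j\ge1),\qquad \sup_{|z|=1}|u|\le1,\qquad\|u\|_{L^2}\ge c_0 .
\]
\end{lemma}

\begin{theorem}[Imitation by a single noise]\label{thm:one}
Let $X$ have a spectral density of moving average type, and put $\Cov=\Cov^X_0$. Let $\rho\colon\N\to(0,\infty)$ be non-increasing with $\sum_h\rho(h)^2=\infty$. Then there are $a_k\in H$ with $\sum_k\|a_k\|^2<\infty$ such that the process
\begin{equation}\label{eq:causal}
Y_t=\sum_{k\ge0}a_k\,\varepsilon_{t-k},\qquad\varepsilon_t\text{ independent standard normal},
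\end{equation}
satisfies $\Cov_0^Y=\Cov$ and, for every $h\ge1$,
\[
\Cov_h^Y-\Cov_h^X=\Cov^{1/2}\Delta_h\Cov^{1/2}\qquad\text{with}\qquad\|\Delta_h\|_1\le\rho(h).
\]
In particular, $\Err_1(Y)=0$ and $\|\Cov_h^Y-\Cov_h^X\|_1\le\opn{\Cov}\,\rho(h)$.
\end{theorem}

The idea is to transfer the terms $v_k\otimes v_k$ into a single term $g\otimes g$, a fixed share of one term at a time. Each transfer creates cross terms. We make these small and place them at lags that have not been used before.

\begin{proof}
Let $\F=\sum_kv_k\otimes v_k$ as in Definition~\ref{def:ma}, and let $V$ be the range of $\Cov^{1/2}$. Since $\Cov=\sum_{k,l}\hat v_k(l)\otimes\hat v_k(l)$, every coefficient $a=\hat v_k(l)$ satisfies $|\ip xa|\le\|\Cov^{1/2}x\|$ for all $x\in H$. By the Riesz representation theorem, $a\in V$.

Fix a sequence $k_1,k_2,\dots$ in which every positive integer occurs infinitely often. Starting from $g_0=0$ and $v_{k,0}=v_k$, we construct polynomials $g_n$ and $v_{k,n}$ with coefficients in $V$, and operator-valued polynomials $E_n$, such that
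\begin{equation}\label{eq:inv}
g_n\otimes g_n+\sum_kv_{k,n}\otimes v_{k,n}=\F+\sum_{i=1}^n(E_i+E_i^*).
\end{equation}

\emph{The $n$-th step.} Put $v=v_{k_n,n-1}$. Let $D\ge0$ bound the degrees of $v$ and $g_{n-1}$, and let $L\ge0$ bound the degrees of $E_1,\dots,E_{n-1}$. As all coefficients lie in $V$, there are finite rank operators $K_l$ with
\[
v\otimes g_{n-1}=\sum_{|l|\le D}\Cov^{1/2}K_l\Cov^{1/2}z^l .
\]
Put $\kappa=1+\max_l\|K_l\|_1$ and choose an integer $M>2D+L$. The sequence $\sigma(j)=\rho(M(j+1))/\kappa$ is non-increasing, and by monotonicity of $\rho$ it is not square summable. Let $u$ be given by Lemma~\ref{lem:flat}. By the Fej\'er--Riesz theorem there is a polynomial $b$ with $|b|^2=1-|u|^2$ on the circle. Define
\[
g_n=g_{n-1}+u(z^M)\,v,\qquad v_{k_n,n}=b(z^M)\,v,\qquad E_n=u(z^M)\;v\otimes g_{n-1},
\]
and $v_{k,n}=v_{k,n-1}$ for $k\ne k_n$. Since $|u|^2+|b|^2=1$, identity \eqref{eq:inv} is preserved.

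The polynomial $E_n$ contains only powers $h=Mj+l$ with $j\ge1$ and $|l|\le D$. Because $M>2D$, the pair $(j,l)$ is determined by $h$, and $L<h\le M(j+1)$. For such $h$,
\begin{equation}\label{eq:En}
\hat E_n(h)=\Cov^{1/2}\big(\hat u(j)K_l\big)\Cov^{1/2},\qquad\|\hat u(j)K_l\|_1\le\rho(M(j+1))\le\rho(h).
\end{equation}
In particular, $E_1,E_2,\dots$ contain only positive powers of $z$, and no power occurs in two of them. Moreover, as $M$ exceeds the degree of $v$,
\begin{equation}\label{eq:contract}
\|v_{k_n,n}\|_{L^2}^2=\|b\|_{L^2}^2\|v\|_{L^2}^2\le(1-c_0^2)\|v_{k_n,n-1}\|_{L^2}^2 .
\end{equation}

\emph{The limit.} By \eqref{eq:contract}, $\|v_{k,n}\|_{L^2}$ decreases to zero for each $k$. Dominated convergence gives $\sum_k\|v_{k,n}\|_{L^2}^2\to0$. Integrating the trace of \eqref{eq:inv}, we obtain $\|g_n\|^2_{L^2}\le\tr\Cov$. The polynomial $g_n-g_{n-1}$ contains only powers above the degree of $g_{n-1}$. Hence $g_n$ converges in $L^2$ to a function $g=\sum_{k\ge0}a_kz^k$, and the left-hand side of \eqref{eq:inv} converges to $g\otimes g$ in the norm $\int\|\cdot\|_1$.

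Now $g\otimes g$ is the spectral density of \eqref{eq:causal}. Taking Fourier coefficients in \eqref{eq:inv} and letting $n\to\infty$, we find $\Cov^Y_0=\Cov$. For $h\ge1$, the difference $\Cov^Y_h-\Cov^X_h$ is zero or equals $\hat E_n(h)$ for a single $n$. The assertion follows from \eqref{eq:En}.
\end{proof}

\begin{corollary}[Square summability is the threshold]\label{cor:dich}
Let $\Cov\in S_1(H)^+$ have infinite rank, and let $\rho\colon\N\to(0,\infty)$ be non-increasing. The following are equivalent.
\begin{enumerate}
\item[(i)] Some weakly stationary process $Y$ with $\Cov^Y_0=\Cov$ and $\rho_Y\le\rho$ has $\Err_p(Y)=0$ for a finite $p$.
\item[(ii)] Some process $Y$ of the form \eqref{eq:causal} has $\Cov^Y_0=\Cov$ and $\rho_Y\le\rho$.
\item[(iii)] $\sum_h\rho(h)^2=\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (ii) implies (i). Since $s_q(\Cov)>0$ for all $q$, Theorem~\ref{thm:low} shows that (i) implies (iii). Given (iii), apply Theorem~\ref{thm:one} to white noise with covariance operator $\Cov$. Then $\rho_Y(h)\le\opn{\Delta_h}\le\rho(h)$.
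\end{proof}

The implication from (iii) to (ii) holds for every non-zero $\Cov$, with the same proof. For instance, all lag $h$ correlations can be kept below $\delta(h\log(h+1))^{-1/2}$, with $\delta>0$ as small as we wish, while one harmonic component reproduces the process exactly.

\section{Long-memory processes}\label{sec:lm}

We first give the worth of a harmonic component under a power law bound on the autocorrelations.

\begin{corollary}\label{cor:power}
Let $\Cov$ have eigenvalues $\lambda_j=j^{-\alpha}$ with $\alpha>1$, and let $0<\kappa\le1$ and $0<d<1/2$. For $p\in\N$, let $\Err_p^*$ be the infimum of $\Err_p(X)$ over all weakly stationary $X$ with $\Cov_0=\Cov$ and $\rho_X(h)\le\kappa h^{2d-1}$ for $h\ge1$. If $d<1/4$, then
\[
\Err_p^*\asymp\Big(p\Big(1+\frac{\kappa^2}{1-4d}\Big)\Big)^{1-\alpha},
\]
with constants depending only on $\alpha$. If $d\ge1/4$, then $\Err_1^*=0$, and the infimum is attained.
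\end{corollary}

\begin{proof}
For $d<1/4$, the sum $\sum_{h\ge1}h^{4d-2}$ lies between $1/(1-4d)$ and $2/(1-4d)$. Also $s_q(\Cov)\asymp q^{1-\alpha}$ for $q\ge1$. The first claim therefore follows from Theorems~\ref{thm:low} and~\ref{thm:att}. The second follows from Corollary~\ref{cor:dich}.
\end{proof}

We now return to the model \eqref{eq:lmintro}, which we read as
\begin{equation}\label{eq:lm}
\|h^{1-2d}\,\Cov_h-B\|_1\to0\qquad\text{as }h\to\infty .
\end{equation}
This condition gives no bound on $\rho_X$, so the case $d<1/4$ needs its own argument. Let $w_d=c_d|1-z|^{-2d}$, where $c_d>0$ is chosen so that $\hat w_d(h)\sim|h|^{2d-1}$ \citep[Section~13.2]{BD91}. Fractionally integrated noise has the spectral density $w_dB$. It satisfies \eqref{eq:lm}, and harmonic components gain nothing for it, that is, $\Err_p=s_p(\Cov_0)$ for all $p$.

\begin{theorem}[The threshold $d=1/4$]\label{thm:lm}
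Let $B\in S_1(H)^+$ have infinite rank.
\begin{enumerate}
\item[(i)] If $0<d<1/4$, every weakly stationary process $X$ satisfying \eqref{eq:lm} has a spectral density $\F$ with
\begin{equation}\label{eq:local}
T\int_{-1/T}^{1/T}\Big\|\frac{\F}{w_d}-B\Big\|_2^2\,d\omega\to0\qquad\text{as }T\to\infty,
\end{equation}
and $\Err_p(X)>0$ for all $p\in\N$.
\item[(ii)] If $1/4\le d<1/2$, there is a process $Y$ of the form \eqref{eq:causal} that satisfies \eqref{eq:lm} and has the lag zero covariance operator $\hat w_d(0)B$ of fractionally integrated noise. For this process, $\Err_1(Y)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The sequence $\tr\Cov_h$ is square summable, so $\F$ exists. The function $G=\F-w_dB$ satisfies $\|\hat G(h)\|_2=o(|h|^{2d-1})$ as $|h|\to\infty$. Put $G_T=\sum_{|h|\le T}\hat G(h)z^h$. The triangle inequality and Parseval's identity give
\[
\sup_\omega\|G_T\|_2=o(T^{2d}),\qquad\int\|G-G_T\|_2^2=o(T^{4d-1}).
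\]
Hence $\int_{-1/T}^{1/T}\|G\|_2^2\,d\omega=o(T^{4d-1})$. Since $w_d\ge c_dT^{2d}$ on this interval, \eqref{eq:local} follows.

If $\Err_p(X)=0$, then $\F$ has rank at most $p$ almost everywhere. In that case $\|\F/w_d-B\|_2$ is bounded below by the $(p+1)$-th eigenvalue of $B$, which is positive. This contradicts \eqref{eq:local}.

(ii) By Lemma~\ref{lem:ma}, the density $w_dB$ is of moving average type. Apply Theorem~\ref{thm:one} with $\rho(h)=(h\log(h+1))^{-1/2}$. As $d\ge1/4$, the resulting process satisfies $\|\Cov_h^Y-\hat w_d(h)B\|_1=O(\rho(h))=o(h^{2d-1})$.
\end{proof}

\begin{remark}[Fractional noise as a prototype]
For $d<1/4$, relation \eqref{eq:local} supports the use of fractionally integrated noise in \citet{vDE20} as a model for the behaviour near frequency zero. For $d\ge1/4$ the situation is different. Two Gaussian processes may then share $\Cov_0$, $B$ and $d$, while harmonic components gain nothing for the first and a single one reproduces the second exactly.
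\end{remark}

\appendix

\section{Some background material}\label{app:back}

Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$. We use the following facts.

\begin{enumerate}
\item[(G1)] For all $y_1,\dots,y_m\in\mathbb R^N$, we have $\mathbb P(\max_i|\ip{\xi}{y_i}|\le1)\ge\prod_i\mathbb P(|\ip{\xi}{y_i}|\le1)$ \citep{Sid67}. If all $\|y_i\|\le1$, the right-hand side is at least $2^{-m}$.
\item[(G2)] For $\delta>0$, we have $\mathbb P(\|\xi\|\le\delta\sqrt N)\le(\delta\sqrt e)^N$. Indeed, the density of $\xi$ is at most $(2\pi)^{-N/2}$, and the unit ball has volume at most $(2\pi e/N)^{N/2}$.
\item[(G3)] There is an absolute constant $c_1>0$ such that, for every real $N\times N$ matrix $M$ and every $t>0$,
\[
\mathbb P\big(|\xi^\top M\xi-\tr M|>t\big)\le2\exp\Big(-c_1\min\Big\{\frac{t^2}{\|M\|_2^2},\frac t{\opn M}\Big\}\Big).
\]
This is the Hanson--Wright inequality \citep{RV13}.
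\end{enumerate}

We also recall that the unit sphere of $\mathbb R^n$ has a $\frac14$-net $\mathcal N$ with at most $9^n$ points, and that $\opn G\le2\max_{x,y\in\mathcal N}|y^\top Gx|$ for every real $n\times n$ matrix $G$.

\section{On the construction of the orthonormal filters}\label{app:filters}

We prove Proposition~\ref{prop:system}. By assumption, one of the sums $\sum_{h\le n^3}\rho(h)^2$ and $\sum_{h>n^3}\rho(h)^2$ is at least $An$. In the first case random filters suffice. In the second there may be too many lags for a union bound, and we give an explicit construction.

\subsection{Short lags}

Put $T=n^3$ and $\rho(0)=1$, and suppose that $S=\sum_{t=1}^T\rho(t)^2\ge An$. Let $\xi_1,\dots,\xi_T$ be independent standard Gaussian vectors in $\mathbb R^n$, and define
\[
a_t=\frac{\rho(t)}{\sqrt S}\,\xi_t,\qquad G_h=\sum_{t=1}^{T-h}a_{t+h}a_t^\top\qquad(h\ge0).
\]
Then $\E G_0=I$ and $\E G_h=0$ for $h\ge1$, and $G_h=0$ for $h\ge T$.

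For unit vectors $x$ and $y$, the variable $y^\top G_hx$ is a quadratic form in $(\xi_1,\dots,\xi_T)$. Its matrix $M$ has the blocks $S^{-1}\rho(t)\rho(t+h)\,yx^\top$ along one block diagonal and vanishes elsewhere. Hence $\opn M\le\rho(h)/S$ and $\|M\|_2^2\le\rho(h)^2/S$. We apply (G3) at the level $\rho(h)/4$ and take a union bound over $x,y\in\mathcal N$ and $0\le h<T$. This shows that
\[
\opn{G_h-\E G_h}\le\rho(h)/2\qquad\text{for all }h\ge0,
\]
except with probability at most $2n^3\,81^n\exp(-c_1An/16)$. That probability is less than one for all $n$ if the absolute constant $A$ is large enough.

Fix a realization for which the bounds hold. Then $G_0\ge I/2$. Let $g_0,\dots,g_{n-1}$ be the coordinates of $\sum_tG_0^{-1/2}a_tz^t$. We have $\Gamma_h=G_0^{-1/2}G_hG_0^{-1/2}$, so that $\Gamma_0=I$ and $\opn{\Gamma_h}\le\rho(h)$ for $h\ge1$.

\subsection{Long lags}

Suppose now that $\sum_{h>n^3}\rho(h)^2\ge An$. Let $K\ge2$ be an absolute constant, to be fixed in Step~4, and assume $A\ge16K^2$. Put
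\[
\sigma(m)=\rho(nm)/K,\qquad m\ge1 .
\]
Then $\sigma\le\frac12$ is non-increasing, $m\sigma(m)$ is non-decreasing, and
\begin{equation}\label{eq:budget}
\sum_{m\ge n^2}\sigma(m)^2\ge\frac1{nK^2}\sum_{h\ge n^3}\rho(h)^2\ge16 .
\end{equation}
We first construct $n$ scalar filters whose auto- and cross-correlations are $\lesssim\sigma$. We then interleave their coefficients.

\medskip
\emph{Step 1: levels.} For $i\ge0$ put
\[
N_i=\#\{m\ge1\colon\sigma(m)\ge2^{-i}\},\qquad P_i=\lfloor2^{-i}N_i\rfloor .
\]
These numbers are finite, and $N_0=0$. Since $\sigma(2m)\ge\sigma(m)/2$, we have $N_{i+1}\ge2N_i$, and so $P_i$ is non-decreasing.

For $m\ge n^2$, the least $i$ with $2^{-i}\le\sigma(m)$ satisfies $\sigma(m)^2<4\cdot4^{-i}$ and $N_i\ge m\ge n^2$. Thus \eqref{eq:budget} gives
\[
\sum_{i\colon N_i\ge n^2}4^{-i}N_i\ge4 .
\]
If $N_i\ge n^2$ and $P_i<n$, then $2^{-i}N_i<n$ and hence $2^{-i}<1/n$. These indices contribute at most $n\sum_{2^{-i}<1/n}2^{-i}\le2$ to the sum. Consequently there is a least index $i_0\ge1$ with $P_{i_0}\ge n$. As $2^{-i}N_i\le2P_i$ for $i\ge i_0$, we obtain
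\begin{equation}\label{eq:length}
\sum_{i\ge i_0}2^{-i}P_i\ge1 .
\end{equation}

\medskip
\emph{Step 2: frequency windows.} Let $\ell_1\ge\ell_2\ge\dots$ be the sequence consisting of $P_i$ copies of $2^{-i}$ for each $i\ge i_0$. Then $\ell_{s+1}\ge\ell_s/2$. Put $t_0=0$ and $t_s=\ell_1+\dots+\ell_s$. Both $t_s$ and $\frac12$ are multiples of $\ell_{s+1}$, so by \eqref{eq:length} there is an index $J$ with $t_J=\frac12$. Put $\ell_0=\ell_1$, and say that $s\in\{0,\dots,J\}$ has \emph{level} $i$ if $\ell_s=2^{-i}$. The indices of level $i$ are consecutive, and there are at most $P_i+1$ of them.

Write $\theta=|\omega|/2\pi\in[0,\frac12]$. We define even functions $\chi_0,\dots,\chi_J$ as follows. For $1\le s\le J$ and $t_{s-1}\le\theta\le t_s$, let
\[
\chi_{s-1}=\cos\frac{\pi(\theta-t_{s-1})}{2\ell_s},\qquad\chi_s=\sin\frac{\pi(\theta-t_{s-1})}{2\ell_s},
\]
and let all other windows vanish there. Then $\sum_s\chi_s^2=1$, and only neighbouring windows overlap.

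Let $\psi$ be $\chi_s^2$ or $\chi_{s-1}\chi_s$. It is continuous and piecewise smooth on the circle, $\int|\psi|\lesssim\ell_s$, and $\psi'$ has total variation $\lesssim1/\ell_s$. Two integrations by parts give
\begin{equation}\label{eq:window}
|\hat\psi(m)|\lesssim\frac{\ell_s}{(1+\ell_s|m|)^2},\qquad m\in\Z .
\end{equation}

\medskip
\emph{Step 3: delays.} For $i\ge i_0$, Bertrand's postulate provides a prime $Q_i$ with $2P_i<Q_i\le4P_i$. Let $\epsilon_s\in\{0,1\}$ be the parity of $s$. For $0\le j<n$ and $s$ of level $i$, put
\[
\tau_j(s)=2^i\cdot\big((2j+\epsilon_s)s\bmod Q_i\big),
\]
with the residue taken in $\{0,\dots,Q_i-1\}$. Then $0\le\tau_j(s)<4N_i$. The functions
\[
u_j=\sum_{s=0}^J\chi_s\,z^{\tau_j(s)}
\]
have real Fourier coefficients, and
\begin{equation}\label{eq:expand}
\begin{split}
u_j\overline{u_k}-\delta_{jk}={}&(1-\delta_{jk})\sum_{s=0}^J\chi_s^2\,z^{\tau_j(s)-\tau_k(s)}
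+\sum_{s=1}^J\chi_{s-1}\chi_s\,z^{\tau_j(s)-\tau_k(s-1)}\\
&+\sum_{s=1}^J\chi_{s-1}\chi_s\,z^{\tau_j(s-1)-\tau_k(s)} .
\end{split}
\end{equation}
Fix $j$ and $k$, and let $\Phi_i$ be the sum of those terms on the right for which $s$ has level $i$. We claim that
\begin{equation}\label{eq:level}
|\hat\Phi_i(m)|\lesssim2^{-i}\quad\text{for all }m,\qquad
|\hat\Phi_i(m)|\lesssim\frac{N_i}{m^2}\quad\text{for }|m|\ge8N_i .
\end{equation}

For the first bound, set aside the at most two terms that involve an index $s-1$ of the previous level. By \eqref{eq:window} they contribute $\lesssim2^{-i}$. Sort the remaining terms into at most six classes, according to the sum in \eqref{eq:expand} they come from and the parity of $s$. Within one class, the exponent is $2^i$ times an integer congruent to $\alpha s+\beta$ modulo $Q_i$, where $\alpha$ and $\beta$ do not depend on $s$. In the first sum $\alpha=2(j-k)$ with $j\ne k$, and in the other two $\alpha=2(j-k)\pm1$. In all cases $0<|\alpha|<2n<Q_i$. Since $Q_i$ is prime and $s$ lies in a set of at most $Q_i$ consecutive integers, the exponents in a class are distinct multiples of $2^i$. By \eqref{eq:window}, the contribution of the class is
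\[
\lesssim\sum_{r\in\Z}\frac{2^{-i}}{(1+|2^{-i}m-r|)^2}\lesssim2^{-i}.
\]

For the second bound, note that $\Phi_i$ has at most $6P_i$ terms, and that all their exponents have modulus less than $4N_i$. If $|m|\ge8N_i$, each term contributes $\lesssim2^i/m^2$ by \eqref{eq:window}. As $2^iP_i\le N_i$, this proves \eqref{eq:level}.

\medskip
\emph{Step 4: summation over the levels.} Fix $m\in\Z$. If $8N_i>|m|$, then
\[
\sigma(|m|+1)\ge\sigma(8N_i)\ge\sigma(N_i)/8\ge2^{-i-3}.
\]
By the first bound in \eqref{eq:level}, these levels together contribute $\lesssim\sigma(|m|+1)$.

The levels with $8N_i\le|m|$ together contribute $\lesssim1/|m|$, by the second bound and $N_{i+1}\ge2N_i$. If there is such a level $i\ge i_0$, then
\[
(|m|+1)\,\sigma(|m|+1)\ge N_i\,\sigma(N_i)\ge P_i\ge1,
\]
so this contribution is also $\lesssim\sigma(|m|+1)$.

Thus the $m$-th coefficient of \eqref{eq:expand} has modulus at most $C_1\sigma(|m|+1)$, where $C_1\ge1$ is an absolute constant that does not depend on $K$ or $A$. We now fix $K=2C_1$ and obtain
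\begin{equation}\label{eq:cross}
\big|\widehat{u_j\overline{u_k}}(m)-\delta_{jk}\delta_{m0}\big|\le\tfrac12\,\rho(n|m|+n),\qquad m\in\Z .
\end{equation}
In particular, $\|u_j\|_{L^2}^2\ge\frac12$.

\medskip
\emph{Step 5: interleaving.} Put $g_j=z^ju_j(z^n)/\|u_j\|_{L^2}$. These unit vectors have their coefficients in different residue classes modulo $n$, so they are orthonormal. The $(j,k)$ entry of $\Gamma_h$ vanishes unless $h=nm+j-k$ for an integer $m$, and then it equals
\[
\frac{\widehat{u_j\overline{u_k}}(m)}{\|u_j\|_{L^2}\|u_k\|_{L^2}} .
\]
For $h\ge1$ we have $\delta_{jk}\delta_{m0}=0$ and $h\le n|m|+n$. By \eqref{eq:cross}, the entry has modulus at most $\rho(h)$. Every row and every column of $\Gamma_h$ contains at most one non-zero entry, and therefore $\opn{\Gamma_h}\le\rho(h)$. This completes the proof of Proposition~\ref{prop:system}.\qed

\section{Proof of Lemma \ref{lem:flat}}\label{app:flat}

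The lemma is a relative of the theorem of Ivashev-Musatov, and its proof combines two known devices. One is the Gaussian measure argument of \citet{Glu89}. The other is the addition of high frequency terms, damped where the function is already large, as in the construction of inner functions by \citet{Ale82}. We take $c_0=2^{-23}$.

\begin{lemma}\label{lem:step}
Let $N\ge1$, and let $w$ be a trigonometric polynomial of degree at most $N$ with real coefficients and $0\le w\le1$. Then there is a polynomial $r$ of degree less than $N$, with real coefficients, such that
\[
\sup_{|z|=1}|r|\le1,\qquad\|r\|_{L^2}\ge2c_0,\qquad|\widehat{wr}(h)|\le N^{-1/2}\quad(h\in\Z).
\]
\end{lemma}

\begin{proof}
For $x\in\mathbb R^N$ put $r_x=\sum_{t=0}^{N-1}x_tz^t$. Consider the real and imaginary parts of $N^{-1/2}r_x(\zeta)$, where $\zeta$ runs over the $8N$-th roots of unity, and the coefficients $\widehat{wr_x}(h)$ for $-N\le h<2N$. These are $19N$ real linear functionals of $x$, each of norm at most one. By (G1), the set on which all of them have modulus at most one has Gaussian measure at least $2^{-19N}$. By (G2), the ball of radius $2^{-20}\sqrt N$ has smaller measure. The set therefore contains a point $x$ with $\|x\|>2^{-20}\sqrt N$.

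For this $x$, Bernstein's inequality for the derivative gives $\sup|r_x|\le\sqrt{2N}+\frac\pi8\sup|r_x|$, and hence $\sup|r_x|\le3\sqrt N$. The polynomial $r=r_x/(3\sqrt N)$ has the stated properties.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Starting from $u_0=0$, we construct polynomials $u_k$ of degree at most $4^k$ that have all the required properties except possibly the lower bound on the norm. Given $u_k$, put $N=4^k$ and $w=1-|u_k|^2$, and take $r$ from Lemma~\ref{lem:step}. Define
\[
\alpha_k=\min\big\{\tfrac12,\sqrt N\,\sigma(4N)\big\},\qquad u_{k+1}=u_k+\alpha_k\,z^{2N+1}\,w\,r .
\]
The added term contains only powers $j$ with $N<j\le4N$, and its coefficients are real and of modulus at most $\sigma(4N)\le\sigma(j)$. On the circle,
\[
|u_{k+1}|\le|u_k|+\tfrac12(1-|u_k|^2)\le1 .
\]
This completes the induction.

Suppose that $\|u_k\|_{L^2}<c_0$ for all $k$. Since $|r-wr|=|u_k|^2|r|\le|u_k|$, we then have $\|wr\|_{L^2}\ge c_0$ at every step. By orthogonality,
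\[
\|u_{k+1}\|_{L^2}^2\ge\|u_k\|_{L^2}^2+c_0^2\alpha_k^2 .
\]
But $\sum_{4N\le j<16N}\sigma(j)^2\le12N\sigma(4N)^2$, so $\sum_k\alpha_k^2=\infty$. This is a contradiction, and hence some $u_k$ satisfies $\|u_k\|_{L^2}\ge c_0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aleksandrov(1982)]{Ale82}
Aleksandrov, A.~B. (1982). The existence of inner functions in the ball. \emph{Mat. Sb.} 118, 147--163.

\bibitem[Brillinger(1981)]{Bri81}
Brillinger, D.~R. (1981). \emph{Time Series: Data Analysis and Theory}. Holden-Day, San Francisco.

\bibitem[Brockwell and Davis(1991)]{BD91}
Brockwell, P.~J. and Davis, R.~A. (1991). \emph{Time Series: Theory and Methods}, 2nd ed. Springer, New York.

\bibitem[van Delft and Eichler(2020)]{vDE20}
van Delft, A. and Eichler, M. (2020). A note on Herglotz's theorem for time series on function spaces. \emph{Stochastic Process. Appl.} 130, 3687--3710. arXiv:1801.04262.

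\bibitem[Durand and Roueff(2021)]{DR21}
Durand, A. and Roueff, F. (2021). Weakly stationary stochastic processes valued in a separable Hilbert space: Gramian-Cram\'er representations and applications. arXiv:1910.08491, version of September 2021.

\bibitem[Forni et~al.(2015)]{FHLZ15}
Forni, M., Hallin, M., Lippi, M. and Zaffaroni, P. (2015). Dynamic factor models with infinite-dimensional factor spaces: one-sided representations. \emph{J. Econometrics} 185, 359--371.

\bibitem[Gluskin(1989)]{Glu89}
Gluskin, E.~D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR-Sb.} 64, 85--96.

\bibitem[H\"ormann et~al.(2015)]{HKH15}
H\"ormann, S., Kidzi\'nski, \L. and Hallin, M. (2015). Dynamic functional principal components. \emph{J. R. Stat. Soc. Ser. B} 77, 319--348.

\bibitem[K\"orner(1977)]{Kor77}
K\"orner, T.~W. (1977). On the theorem of Iva\v{s}ev-Musatov. I. \emph{Ann. Inst. Fourier} 27(3), 97--115.

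\bibitem[Limani(2026)]{Lim26}
Limani, A. (2026). A generic threshold phenomenon in weighted $\ell^2$. \emph{C. R. Math.} 364, 1--11.

\bibitem[Nash(1954)]{Nas54}
Nash, J. (1954). $C^1$ isometric imbeddings. \emph{Ann. of Math.} 60, 383--396.

\bibitem[Panaretos and Tavakoli(2013)]{PT13}
Panaretos, V.~M. and Tavakoli, S. (2013). Cram\'er--Karhunen--Lo\`eve representation and harmonic principal component analysis of functional time series. \emph{Stochastic Process. Appl.} 123, 2779--2807.

\bibitem[Rudelson and Vershynin(2013)]{RV13}
Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82.

\bibitem[\v{S}id\'ak(1967)]{Sid67}
\v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.

\bibitem[Titlebaum(1981)]{Tit81}
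Titlebaum, E.~L. (1981). Time-frequency hop signals. Part I: Coding based upon the theory of linear congruences. \emph{IEEE Trans. Aerosp. Electron. Syst.} 17, 490--493.

\bibitem[Welch(1974)]{Wel74}
Welch, L.~R. (1974). Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20, 397--399.

\bibitem[Wen and Hurvich(2026)]{WH26}
Wen, Q. and Hurvich, C.~M. (2026). Long memory in intrinsically dynamic factor models. arXiv:2605.24156.

\end{thebibliography}

\end{document}
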